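\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}

\title{\bf Ultimate Boundedness of Semi-Passive Systems with Dissipative Internal Dynamics, Uniformly over All Fixed Directed Graphs and All Coupling Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a given collection of heterogeneous nonlinear systems
\begin{equation}\label{sys}
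\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\qquad x_i\in\R^{n_i},\quad u_i,y_i\in\R^p,\quad i\in\{1,\dots,n\},
\end{equation}
with $f_i$ and $h_i$ continuous, which exchange only their outputs:
\begin{equation}\label{cpl}
u_i:=-\gamma\sum_{j=1}^n a_{ij}(y_i-y_j),\qquad \gamma\ge0,\quad a_{ij}\ge 0.
\end{equation}
Each system is assumed to be strictly semi-passive, and the internal part of its storage function is assumed to decrease when the state is large relative to the output. No growth condition or dissipation rate is prescribed. We prove that one ultimate bound, and one entrance time for each ball of initial states, serve for all gains and all constant weighted digraphs on the $n$ nodes, connected or not. This contains the theorem of Lazri, Maghenem, Panteley and Lor\'{\i}a \cite{LMPL}, which treats full-state coupling, one graph with a spanning tree, and gains bounded away from zero. For weights that vary in time within the convex hull of finitely many digraphs, we show that all networks of such systems have bounded solutions if and only if an explicit linear matrix inequality is feasible. Finally, for strictly semi-passive systems in normal form with one internal variable, the condition on the internal dynamics is necessary for bounds that are uniform in the graph.
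\end{abstract}

\section{Preliminaries}

\textbf{Notations.} The Euclidean norm is $|\cdot|$ and $\one$ is a vector of ones. Given a vector $\xi$, we write $\xi^{\rm a}$ for the vector of the absolute values of its entries and $\diag\{\xi\}$ for the diagonal matrix built on $\xi$. Inequalities between vectors are entrywise. For symmetric matrices, $Q\succeq Q'$ means that $Q-Q'$ is positive semi-definite. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$. A supremum of norms over the empty set is zero.

\subsection{On Symmetric $\mathcal Z$-Matrices}

Let $Q$ be a symmetric $\mathcal Z$-matrix, that is, a symmetric matrix with no positive entry off its diagonal. Then $\xi^\top Q\xi\ge(\xi^{\rm a})^\top Q\xi^{\rm a}$ for every $\xi$. This gives the first two facts below. The third holds for any positive semi-definite matrices.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
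\item\label{F1} If $\xi^\top Q\xi\ge0$ for all $\xi\ge0$, then $Q\succeq0$.
\item\label{F2} If $Q\succeq0$ and $\xi^\top Q\xi=0$, then $Q\xi^{\rm a}=0$.
\item\label{F3} If $Q,Q'\succeq0$ and $\Ker Q\subset\Ker Q'$, then $\lambda Q\succeq Q'$ for all large $\lambda$.
\end{enumerate}

\subsection{Graph Notions}

A weighted digraph on $\mathcal V:=\{1,\dots,n\}$ has an edge from $j$ to $i$ when $a_{ij}>0$; we set $a_{ii}=0$. It is identified with its Laplacian $L$, defined by $(Ls)_i:=\sum_j a_{ij}(s_i-s_j)$ for $s\in\R^n$. A \emph{topology} is a measurable, locally bounded map $t\mapsto L(t)$ from $\R_{\ge0}$ to the set of Laplacians. A fixed digraph is a constant topology.

\subsection{Decomposition of a Family of Graphs}

Let $L_1,\dots,L_m$ be Laplacians and let $\mathcal L$ be their convex hull. We call \emph{components} the vertex sets of the strongly connected components of the graph of $L_1+\dots+L_m$. They can be listed as $E_1,E_2,\dots$ so that every edge between two of them goes from a lower index to a higher one. For a component $E$, let $L_k^E$ be the principal submatrix of $L_k$ on $E$, and let $b_k^E:=L_k^E\one\ge0$. The $i$th entry of $b_k^E$ is the total weight of the edges of $L_k$ that reach $i$ from outside $E$. We shall use the following condition.
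\begin{enumerate}[label=(LMI),leftmargin=*]
\item\label{LMI} For each component $E$ there is a diagonal positive definite matrix $P$ such that
\begin{equation}\label{lmi}
PL_k^E+(L_k^E)^\top P\succeq\diag\{b_k^E\}\qquad\forall k\in\{1,\dots,m\}.
\end{equation}
\end{enumerate}
For $m=1$ this always holds, by the classical diagonal Lyapunov inequalities for strongly connected Laplacians and non-singular $M$-matrices; see \cite{Qu} and \cite[Lemmas 1 and 2]{LMPL}.

\subsection{Energy Balance Across a Cut}

The proof of the main result uses one property of the interconnection: in a suitable weighted sense, it supplies almost no energy to a group of nodes whose outputs dominate all the others.

\begin{definition}\label{def}
Let $\theta\ge1$. A pair $(D,s)$, with $D\subset\mathcal V$ and $s\in\R^n_{\ge0}$, is \emph{$\theta$-separated} if $s_i\ge\theta s_j$ for all $i\in D$ and $j\notin D$. A topology belongs to the class $\mathcal T_\theta$ if, for all $\epsilon,\tau>0$, there is $v\in\R^n_{>0}$ such that
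\begin{equation}\label{cut}
\sum_{i\in D}v_is_i\,(L(t)s)_i\ \ge\ -\epsilon\sum_{i\in D}v_is_i^2
\end{equation}
for all $t\in[0,\tau]$ and all $\theta$-separated pairs $(D,s)$.
\end{definition}

\begin{lemma}\label{lemconst}
The class $\mathcal T_1$ contains every constant topology. It also contains every topology that satisfies $v^\top L(t)\equiv0$ for some constant $v>0$.
\end{lemma}

\begin{proof}
Let $L$ be constant, with largest diagonal entry $d$. The matrix $dI-L$ is non-negative with row sums $d$, so $(\epsilon I+L)^{-1}=\sum_{k\ge0}(dI-L)^k/(\epsilon+d)^{k+1}$. Hence $v^\top:=\one^\top(\epsilon I+L)^{-1}$ is positive and $v^\top L=\one^\top-\epsilon v^\top$. In both cases of the statement we thus have $v>0$ with $v^\top L\ge-\epsilon v^\top$.

Let $(D,s)$ be $1$-separated, with $D\ne\emptyset$. Put $e_j:=s_j^2$, $e_*:=\min_{i\in D}e_i$ and $w_j:=\max\{e_j-e_*,0\}$. For $i\in D$ and every $j$ we have $2s_i(s_i-s_j)\ge e_i-e_j\ge w_i-w_j$. For $i\notin D$ we have $w_i=0$, so $(Lw)_i\le0$. Therefore
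\[
2\sum_{i\in D}v_is_i(Ls)_i\ge v^\top Lw\ge-\epsilon v^\top w\ge-\epsilon\sum_{i\in D}v_is_i^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lemlmi}
If \ref{LMI} holds, there is $\theta\ge1$ such that every topology with values in $\mathcal L$ belongs to $\mathcal T_\theta$.
\end{lemma}

\begin{proof}
Inequality \eqref{cut} is preserved under convex combinations of Laplacians. It suffices to prove it for each $L=L_k$, with $\theta$ and $v$ independent of $k$. Denote by $\pi_i$, $i\in\mathcal V$, the diagonal entries of the matrices $P$ in \eqref{lmi}. Fix $L=L_k$, a set $D$ and a component $E$. The left-hand side $Q$ of \eqref{lmi} is a positive semi-definite $\mathcal Z$-matrix.

Consider an edge $a_{ij}>0$ with $i\in D\cap E$ and $j\notin D$. We claim that $\xi_i=0$ whenever $\xi\in\R^E$ is supported in $D\cap E$ and $\xi^\top Q\xi=0$. If $j\notin E$, the $i$th entry of $b_k^E$ is positive and the claim follows from \eqref{lmi}. If $j\in E$, then $\xi_j=0$, and \ref{F2} gives $\sum_{l\ne j}Q_{jl}|\xi_l|=0$. No term of this sum is positive and $Q_{ji}<0$, so again $\xi_i=0$. By \ref{F3}, applied on $\R^{D\cap E}$, there is $\lambda$ such that $\xi_i^2\le\lambda\,\xi^\top Q\xi$ for all such edges and all $\xi$ supported in $D\cap E$.

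Now let $(D,s)$ be $\theta$-separated, and let $\xi$ equal $s$ on $D\cap E$ and zero on $E\setminus D$. Then
\[
\sum_{i\in D\cap E}\sum_{j\notin D}\pi_ia_{ij}s_is_j\le\frac1\theta\sum_{i\in D\cap E}\sum_{j\notin D}\pi_ia_{ij}\xi_i^2\le\tfrac12\xi^\top Q\xi
\]
provided that $\theta$ is large. Since there are finitely many triples $(k,D,E)$, one $\theta$ serves for all of them. In $\sum_{i\in D\cap E}\pi_is_i(Ls)_i$, the terms that involve only entries of $s$ in $D\cap E$ add up to $\frac12\xi^\top Q\xi$. Consequently,
\begin{equation}\label{cross}
\sum_{i\in D\cap E}\pi_is_i(Ls)_i\ge-\sum_{i\in D\cap E}\ \sum_{j\in D\setminus E}\pi_ia_{ij}s_is_j .
\end{equation}
Given $\delta\in(0,1)$, set $v_i:=\delta^{2l}\pi_i$ for $i\in E_l$. If $a_{ij}>0$ and $i,j$ lie in different components, then $v_i/\pi_i\le\delta^2v_j/\pi_j$, so
\[
v_ia_{ij}s_is_j\le\delta\,a_{ij}\sqrt{\pi_i/\pi_j}\,\big(v_is_i^2+v_js_j^2\big).
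\]
Multiplying \eqref{cross} for $E=E_l$ by $\delta^{2l}$ and summing over $l$ gives \eqref{cut} once $\delta$ is small enough.
\end{proof}

\section{Problem formulation}

Fix the systems \eqref{sys} and let $x:=[x_1^\top\ \cdots\ x_n^\top]^\top$. Solutions of \eqref{sys}--\eqref{cpl} are maximal Carath\'eodory solutions and need not be unique. Given a set $\mathcal T$ of topologies, we study the following two properties.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{P1} \emph{Global uniform boundedness over $\mathcal T$.} To each $r_o>0$ corresponds $R>0$ such that, for all $\gamma\ge0$ and all topologies in $\mathcal T$, every solution with $|x(0)|\le r_o$ is defined on $\R_{\ge0}$ and satisfies $|x(t)|\le R$ for all $t\ge0$.
\item\label{P2} \emph{Global uniform ultimate boundedness over $\mathcal T$.} There is $r>0$, and to each $r_o>0$ corresponds $T\ge0$, such that, for all $\gamma\ge0$ and all topologies in $\mathcal T$, every solution with $|x(0)|\le r_o$ is defined on $\R_{\ge0}$ and satisfies $|x(t)|\le r$ for all $t\ge T$.
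\end{enumerate}

In the corresponding properties of \cite{LMPL}, the set $\mathcal T$ consists of one fixed graph, $\gamma\ge\gamma_o>0$, and the constants may depend on $\gamma_o$. Our hypotheses bear on each node separately.

\begin{assumption}[Strict semi-passivity]\label{A1}
There are $\ua\in\mathcal K_\infty$, $\rho>0$, a continuous $\psi:\R_{\ge0}\to\R_{>0}$ and, for each $i$, a $C^1$ function $V_i$ and a continuous function $H_i$ such that, for all $(x_i,u_i)$,
\begin{equation}\label{sp}
V_i(x_i)\ge\ua(|x_i|),\qquad \nabla V_i(x_i)^\top f_i(x_i,u_i)\le2y_i^\top u_i-H_i(x_i),
\end{equation}
and $H_i(x_i)\ge\psi(|x_i|)$ whenever $|x_i|\ge\rho$.
\end{assumption}

\begin{assumption}[Dissipative internal dynamics]\label{A2}
Each storage function is a sum $V_i=K_i+U_i$ of non-negative $C^1$ functions, and there are non-decreasing $\oa,\chi:\R_{\ge0}\to\R_{\ge0}$ such that, for all $(x_i,u_i)$,
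\begin{gather}
\ua(|y_i|)\le K_i(x_i)\le\oa(|y_i|),\label{K}\\
|x_i|\ge\chi(|y_i|)\ \Longrightarrow\ \nabla U_i(x_i)^\top f_i(x_i,u_i)\le-\psi(|x_i|).\label{U}
\end{gather}
\end{assumption}

One may always decrease $\ua,\psi$ and increase $\rho,\oa,\chi$. It is therefore no restriction to use the same data for all nodes and in both assumptions. For the same reason we may, and do, suppose that $V_i(x_i)\le\oa(|x_i|)$.

If $y_i=x_i$, Assumption \ref{A2} holds automatically, with $K_i=V_i$, $U_i=0$ and $\chi(s)=s+1$. Thus the systems of \cite{LMPL} satisfy both assumptions. More generally, for a system in the normal form
\begin{equation}\label{nf}
\dot z=q(z,y),\qquad\dot y=g(z,y)+u,
\end{equation}
with storage function $|y|^2+U(z)$, condition \eqref{U} asks $U$ to be an input-to-state Lyapunov function \cite{SW} for the $z$-equation, outside a compact set.

\begin{example}\label{ex1}
The FitzHugh--Nagumo and Hindmarsh--Rose neurons satisfy Assumption \ref{A1} with storage functions of the form $y^2+\sum_lc_lz_l^2$, $c_l>0$; see the computations in \cite[Propositions 2.4 and 2.5]{STN}. Their internal equations read $\dot z_l=-\lambda_lz_l+q_l(y)$ with $\lambda_l>0$, so Assumption \ref{A2} holds too. Another example is
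\[
\dot z=2-z-zy^2,\qquad\dot y=(z^2-1)y+u,
\]
with $K=y^2$, $U=z^2$, $H=2y^2+2z^2-4z$ and $\chi(s)=s+3$. Here the $y$-equation is unstable when $z$ is frozen at $2$, so no small-gain argument between $y$ and $z$ applies.
\end{example}

\begin{example}\label{ex2}
Under Assumption \ref{A1} alone, the theorem of \cite{LMPL} does not extend to output coupling. Consider the Lorenz system
\[
\dot\xi_1=\sigma(\xi_2-\xi_1),\quad\dot\xi_2=\kappa\xi_1-\xi_2-\xi_1\xi_3,\quad\dot\xi_3=\xi_1\xi_2-b\xi_3+u,\quad y=\xi_3-\sigma-\kappa,
\]
with $\sigma,b>0$ and $\kappa>1$. In the coordinates $x=(\xi_1,\xi_2,y)$ it satisfies Assumption \ref{A1}, with $V=|x|^2$ and $H=2\sigma\xi_1^2+2\xi_2^2+2b\xi_3y$. Let one copy rest at $\xi=0$ and drive a second copy through an edge of weight one. The second copy has the equilibrium $\xi_1=\xi_2=\sqrt{(b+\gamma)(\kappa-1)}$, $\xi_3=\kappa-1$, which is unbounded in $\gamma$.
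\end{example}

\begin{remark}[Earlier work]
Semi-passivity goes back to \cite{Pog,PGN}. For output coupling with symmetric weights, boundedness is classically derived from $\sum_iV_i$; see \cite[Proposition 2.1]{STN}. That argument does not need Assumption \ref{A2}, but it needs $\sum_iH_i$ to be positive outside a ball. This is guaranteed when the $H_i$ are radially unbounded, as assumed in \cite{CDB}. Delayed couplings, which we do not treat, are studied in \cite{SMHN}, and the large-gain behaviour under partial-state coupling on a fixed graph in \cite{LS}.

For full-state coupling over digraphs, the proof of \cite[Proposition 2]{PL} covers strongly connected graphs, and \cite{LPL} gives boundedness for graphs with a spanning tree. The closest result to ours is \cite[Theorem 1]{LMPL}, which gives, for such graphs, an ultimate bound valid for all $\gamma\ge\gamma_o$. That bound depends on the graph and diverges as $\gamma_o\to0$. From these works we take the idea of weighting the storage functions by a left null vector of $L$, which here is only an approximate one.
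\end{remark}

\section{Main results}

\begin{theorem}[Uniform ultimate boundedness]\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\theta\ge1$. Then \ref{P2} holds over $\mathcal T_\theta$. In particular, it holds over the set of all fixed weighted digraphs on $\mathcal V$. The bound $r$ depends only on $(n,\theta,\rho,\ua,\oa,\chi)$, and the time $T$ depends only on these data, $\psi$ and $r_o$.
\end{theorem}

\begin{proof}
The statement on fixed digraphs follows from the first one and Lemma \ref{lemconst}. There are two obstacles to the use of $\sum_iv_iV_i$. The ratios $v_i/v_j$ are not bounded over $\mathcal T_\theta$, and nodes with small states may produce more energy than the others dissipate. We therefore build a Lyapunov function that counts only the large ones among the $2n$ energies $K_i$, $U_i$.

Fix $\gamma\ge0$, a topology in $\mathcal T_\theta$, a solution with $|x(0)|\le r_o$, and an interval $[0,\tau]$ in its domain. By continuity, there is $\epsilon>0$ such that
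\begin{equation}\label{eps}
2\gamma\epsilon|y_i(t)|^2\le\tfrac12\psi(|x_i(t)|)\qquad\forall t\in[0,\tau],\ \forall i\in\mathcal V.
\end{equation}
Let $v$ be given by Definition \ref{def} for $(\epsilon,\tau)$. This vector depends on the solution, but none of the final bounds will depend on it.

\medskip\noindent 1) \emph{The Lyapunov function}: for a parameter $c\ge0$, define
\[
\eta(s):=\ua^{-1}(2s),\qquad\varphi_c(s):=1+c+s+\oa\big(\rho+\theta\eta(s)+\chi(\eta(s))\big).
\]
Apply Lemma \ref{lemsep} in the Appendix to $\varphi_c$ and to the set $\mathcal I:=\mathcal V\times\{\mathsf K,\mathsf U\}$, where $(i,\mathsf K)$ and $(i,\mathsf U)$ both have weight $v_i$. We obtain set functions $C$ and $\mu$, and a bound $\mu\le R_c$ with $R_c$ independent of $v$. Summing the increments in \eqref{sep} shows that $C(S)$ is at least $c$ times the total weight of $S$. In particular, $C\ge0$.

For $D\subset B\subset\mathcal V$, let $S_{D,B}:=(D\times\{\mathsf K\})\cup(B\times\{\mathsf U\})$ and
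\[
\Psi_{D,B}(x):=\sum_{i\in D}v_iK_i(x_i)+\sum_{i\in B}v_iU_i(x_i)-C(S_{D,B}),\qquad\Psi:=\max_{D\subset B\subset\mathcal V}\Psi_{D,B}.
\]
Note that $\Psi\ge\Psi_{\emptyset,\emptyset}=0$. Call $(D,B)$ \emph{active} at $x$ if it attains the maximum. For such a pair write $\bar\mu:=\mu(S_{D,B})$ and $\bar\eta:=\eta(\bar\mu)$. Comparing it with neighbouring pairs and using \eqref{sep} gives the following.
\begin{enumerate}[label=(\alph*)]
\item Let $i\in D$. Comparison with $(D\setminus\{i\},B)$ gives $V_i\ge K_i\ge\varphi_c(\bar\mu)$. Since $K_i\le\oa(|y_i|)$ and $V_i\le\oa(|x_i|)$, we get $|y_i|>\theta\bar\eta$ and $|x_i|>\rho$.
\item Let $i\in B\setminus D$. Comparison with $(D\cup\{i\},B)$ gives $K_i\le\bar\mu$, so $|y_i|\le\bar\eta$. Comparison with $(D,B\setminus\{i\})$ gives $V_i\ge U_i\ge\varphi_c(\bar\mu)$, so $|x_i|>\chi(\bar\eta)\ge\chi(|y_i|)$.
\item Let $i\notin B$. Passing to $(D\cup\{i\},B\cup\{i\})$ adds two elements to $S_{D,B}$. Each raises $C$ by at most $v_i\bar\mu$, because $\mu$ is non-increasing under inclusion. Hence $K_i\le V_i\le2\bar\mu$ and $|y_i|\le\bar\eta$.
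\end{enumerate}
If $\Psi(x)=0$, the pair $(\emptyset,\emptyset)$ is active, so (c) yields
\begin{equation}\label{zero}
\Psi(x)=0\ \Longrightarrow\ V_i(x_i)\le2R_c\qquad\forall i\in\mathcal V.
\end{equation}

\medskip\noindent 2) \emph{Decrease along the solution}: the functions $\Psi_{D,B}(x(t))$ and their maximum are absolutely continuous on $[0,\tau]$. Let $t\in(0,\tau)$ be a time at which all of them are differentiable and \eqref{sys} holds; almost every $t$ qualifies. Let $(D,B)$ be active at $x(t)$. The difference $\Psi-\Psi_{D,B}$ has a minimum at $t$, so
\[
\dot\Psi=\dot\Psi_{D,B}=\sum_{i\in D}v_i\dot V_i+\sum_{i\in B\setminus D}v_i\dot U_i .
\]
Put $s_i:=|y_i(t)|$. By (a)--(c), the pair $(D,s)$ is $\theta$-separated. By the Cauchy--Schwarz inequality, $y_i^\top u_i\le-\gamma s_i(L(t)s)_i$. We use \eqref{sp} and (a) in the first sum, and \eqref{U} and (b) in the second. With \eqref{cut} and \eqref{eps}, this gives
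\begin{equation}\label{dec}
\dot\Psi\le-2\gamma\sum_{i\in D}v_is_i(L(t)s)_i-\sum_{i\in B}v_i\psi(|x_i|)\le-\frac12\sum_{i\in B}v_i\psi(|x_i|).
\end{equation}
In particular, $\Psi(x(t))$ is non-increasing on $[0,\tau]$.

\medskip\noindent 3) \emph{A bound for all times}: take $c:=\oa(r_o)$. At $t=0$ every $K_i$ and $U_i$ is at most $c$, so $\Psi(x(0))=0$. By \eqref{dec}, $\Psi(x(t))=0$ on $[0,\tau]$, and \eqref{zero} gives
\begin{equation}\label{gub}
V_i(x_i(t))\le M:=2R_{\oa(r_o)}\qquad\forall i\in\mathcal V.
\end{equation}
The constant $M$ does not depend on $\tau$. Hence the solution is bounded on its whole domain, this domain is $\R_{\ge0}$, and \eqref{gub} holds for all $t\ge0$.

\medskip\noindent 4) \emph{The ultimate bound and the entrance time}: now take $c:=0$, and let
\[
\psi_o:=\min\{\psi(s):0\le s\le\ua^{-1}(M)\},\qquad T:=4n^2M/\psi_o .
\]
The rate in \eqref{dec} involves $v$. To remove this dependence, consider
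\[
\Lambda(t):=\sum_{j=1}^n\min\Big\{\frac{\Psi(x(t))}{v_j},\,2nM\Big\}.
\]
Each term is absolutely continuous and non-increasing, and $\Lambda(0)\le2n^2M$.

Suppose that $\Psi(x(\tau))>0$. Then $\Psi(x(t))>0$ on $[0,\tau]$, so every active pair has $B\neq\emptyset$. At a given time choose an active pair, and $j\in B$ with the largest weight $v_j$. By \eqref{gub} and $C\ge0$,
\[
\Psi\le\sum_{i\in B}v_iV_i\le nMv_j .
\]
The $j$th term of $\Lambda$ therefore equals $\Psi/v_j$ near that time, and \eqref{dec} gives $\dot\Lambda\le-\psi_o/2$ almost everywhere on $[0,\tau]$. Thus $0<\Lambda(\tau)\le2n^2M-\psi_o\tau/2$, that is, $\tau<T$.

Consequently, $\Psi(x(\tau))=0$ whenever $\tau\ge T$. By \eqref{zero},
\[
|x(\tau)|\le r:=\sqrt n\,\ua^{-1}(2R_0)\qquad\forall\tau\ge T.
\]
The constants $r$ and $T$ depend only on the data listed in the statement.
\end{proof}

\begin{corollary}[Uniform boundedness]\label{cor}
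If Assumptions \ref{A1} and \ref{A2} hold, then so does \ref{P1} over $\mathcal T_\theta$, for every $\theta\ge1$.
\end{corollary}

\begin{proof}
By \eqref{gub}, one can take $R:=\sqrt n\,\ua^{-1}(M)$.
\end{proof}

\begin{remark}
By Lemma \ref{lemconst}, the constants obtained for fixed digraphs also serve for all time-varying undirected or balanced graphs. They do depend on $n$, and we make no claim that they are tight.

For the systems $\dot x_i=f_i(x_i)+u_i$, $y_i=x_i$ of \cite{LMPL}, uniformity in the graph has a much shorter proof, of the invariant-region type \cite{CCS}. Since \eqref{sp} holds for every $u_i$, we have $\nabla V_i=2x_i$, and $\max_i|x_i|$ decreases whenever it exceeds $\rho$, for any topology. This argument is not available in the presence of internal dynamics. Indeed, as the next theorem shows, some time-varying topologies must then be excluded.
\end{remark}

\begin{theorem}[Time-varying graphs]\label{thm2}
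Let $\mathcal L$ be the convex hull of the Laplacians $L_1,\dots,L_m$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Condition \ref{LMI} holds.
\item For all systems \eqref{sys} that satisfy Assumptions \ref{A1} and \ref{A2}, Properties \ref{P1} and \ref{P2} hold over the set of all topologies with values in $\mathcal L$.
\item For all smooth single-output systems of the form \eqref{nf} (with $z$ possibly absent) that satisfy Assumptions \ref{A1} and \ref{A2}, for $\gamma=1$, and for every smooth topology with values in $\mathcal L$, every solution is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lemlmi}, Theorem \ref{thm1} and Corollary \ref{cor} show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that \eqref{lmi} is infeasible for some component $E$. We construct a network that violates (iii). For integers $\ell\ge1$, let
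\[
Y_\ell:=\{y\in\R^n:\ y_i\ge\ell\ \text{ for } i\in E,\quad y_j=1\ \text{ for } j\notin E\}.
\]
Let $\omega(L,y)\in\R^E$ be the vector of supplied powers, $\omega_i(L,y):=-2y_i(Ly)_i$.

\medskip\noindent 1) \emph{All nodes of $E$ can gain energy on average}: we claim that, for each $\ell$, some convex combination of the vectors $\omega(L_k,y)$, with $k\le m$ and $y\in Y_\ell$, has only positive entries. We argue by separation, as is customary for diagonal Lyapunov inequalities \cite{BBP}. If the claim fails, there is $\pi\in\R^E_{\ge0}\setminus\{0\}$ with $\pi^\top\omega(L_k,y)\le0$ for all such $k$ and $y$. With $P:=\diag\{\pi\}$ and $Q_k:=PL_k^E+(L_k^E)^\top P$, this reads
\begin{equation}\label{dual}
\xi^\top Q_k\xi\ge2\xi^\top Pb_k^E\qquad\forall\xi\ge\ell\one,\ \forall k.
\end{equation}
The right-hand side is non-negative, so homogeneity, continuity and \ref{F1} give $Q_k\succeq0$.

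If $\pi_j=0$, the $j$th diagonal entry of each $Q_k$ vanishes, and hence so does its $j$th column. Then $\pi_i=0$ for every $i\in E$ that receives an edge from $j$ in one of the graphs. Strong connectivity of $E$ would force $\pi=0$. Therefore $\pi>0$.

Next, let $\zeta\in\Ker Q_k$. By \ref{F2}, $Q_k\zeta^{\rm a}=0$. Inserting $\xi=\ell\one+\lambda\zeta^{\rm a}$ in \eqref{dual} and letting $\lambda\to\infty$ gives $(\zeta^{\rm a})^\top Pb_k^E=0$. Thus $\Ker Q_k\subset\Ker\diag\{b_k^E\}$ for every $k$. By \ref{F3}, a multiple of $P$ solves \eqref{lmi}, a contradiction.

\medskip\noindent 2) \emph{Growing outputs sustained by the coupling}: let $y^\ell\in Y_\ell$ have all its entries in $E$ equal to $\ell$. In the convex set $\mathcal L\times Y_\ell$, take a smooth loop based at $(L_1,y^\ell)$ and constant near its ends, which stops at each of the finitely many points in the convex combination found in Step 1. Lengthen these stops by times proportional to the coefficients of that combination. When they are long enough, the integral of $\omega$ along the loop has only positive entries.

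Define a smooth path $t\mapsto(L(t),y(t))$ on $\R_{\ge0}$ as follows. For $\ell=1,2,\dots$, run $N_\ell$ times through the $\ell$th loop. Then move from $(L_1,y^\ell)$ to $(L_1,y^{\ell+1})$ in unit time, within $\mathcal L\times Y_\ell$, by a smooth transfer that is constant near its ends. For $i\in E$ we have $y_i(t)\to\infty$. Let
\[
G_i(t):=\int_0^t\omega_i(L(s),y(s))\,ds-y_i(t)^2 .
\]
Each complete run through the $\ell$th loop raises $G_i$ by the same positive amount. The largest drop of $G_i$ during the subsequent transfer and the first run through the next loop is finite and independent of $N_\ell$. Choose $N_\ell$ so that the $N_\ell$ runs outweigh this drop for all $i\in E$. Then every $G_i$ is bounded below, and we fix $c_o$ such that $c_o+G_i(t)\ge1$ for all $t\ge0$ and $i\in E$.

\medskip\noindent 3) \emph{Systems that generate these outputs}: fix $i\in E$ and define
\[
z_i(t):=\sqrt{\frac{c_o+G_i(t)+e^{-t}}{1+t^2}}\ (1,t)\in\R^2,\qquad x_i(t):=(z_i(t),y_i(t)),
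\]
together with $u_i(t):=-(L(t)y(t))_i$ and $F_i(t):=\dot x_i(t)-(0,0,u_i(t))$. These functions extend smoothly to some interval $(-t_o,\infty)$ with $t_o>0$. Since $\frac{d}{dt}|x_i|^2=2y_iu_i-e^{-t}$, we have $x_i(t)^\top F_i(t)<0$ for $t\ge0$.

For $\xi\in\R^3$ with $\xi_1>0$, put $t(\xi):=\xi_2/\xi_1$, so that $t(x_i(t))=t$. The open set
\[
O_i:=\{\xi\in\R^3:\ \xi_1>0,\ \ t(\xi)>-t_o,\ \ |\xi-x_i(t(\xi))|<1,\ \ \xi^\top F_i(t(\xi))<0\}
\]
contains the curve $x_i(\R_{\ge0})$, which is a closed set because $y_i(t)\to\infty$. Choose a smooth $\beta_i:\R^3\to[0,1]$ that equals one on this curve and has support in $O_i$. Let the $i$th node be
\[
\dot\xi=\Phi_i(\xi)+(0,0,u),\quad y=\xi_3,\qquad\Phi_i(\xi):=\beta_i(\xi)F_i(t(\xi))-(1-\beta_i(\xi))\,\xi .
\]
It is smooth, it has the form \eqref{nf}, and $x_i(t)$ is its solution for the input $u_i(t)$.

We have $\xi^\top\Phi_i(\xi)<0$ for $\xi\ne0$, so Assumption \ref{A1} holds with $V=|\xi|^2$. Because $y_i(t)\to\infty$, the function
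\[
\chi(s):=1+s+\sup\{|\xi|:\ \xi\in O_i,\ |\xi_3|\le s\}
\]
is finite. Let $K:=\xi_3^2$ and $U:=\xi_1^2+\xi_2^2$. If $|\xi|\ge\chi(|\xi_3|)$, then $\xi\notin O_i$ and $U\ge1$, so $\dot U=-2U\le-2$. Hence Assumption \ref{A2} holds as well.

For $j\notin E$, take $\dot y_j=1-y_j+u_j$ with $y_j(0)=1$; this system also satisfies both assumptions. The nodes outside $E$ from which $E$ can be reached receive edges only from each other, so their outputs remain equal to one. The other nodes outside $E$ obey linear equations and do not act on $E$. The curves $x_i(t)$, $i\in E$, are therefore part of a solution of the network, and this solution is unbounded.
\end{proof}

\begin{remark}
If the union of the graphs has no directed cycle, the components are single nodes and \ref{LMI} holds. If the union is strongly connected, \ref{LMI} says exactly that $L_1,\dots,L_m$ have a common positive left null vector. Indeed, $\one^\top Q_k\one=0$, so $Q_k\succeq0$ forces $L_k^\top\pi=Q_k\one=0$; conversely, this identity makes $Q_k$ a symmetric Laplacian. For instance, \ref{LMI} fails for two nodes that take turns in following each other, although both graphs have a spanning tree.
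\end{remark}

We end with a converse for Assumption \ref{A2}. It is limited to one internal variable, and we do not claim it in higher dimension. Call \emph{set-point node} a system $\dot y_j=y_j^*-y_j+u_j$ with constant $y_j^*\in\R^p$. Such a node satisfies both assumptions, with $V_j=|y_j|^2$.

\begin{theorem}[Necessity of dissipative internal dynamics]\label{thm3}
Consider a system \eqref{nf}, with $z\in\R$ and $q,g$ continuous, that satisfies Assumption \ref{A1}. It satisfies Assumption \ref{A2}, after decreasing $\ua$ and $\psi$ if needed, if and only if every network formed by this system and finitely many set-point nodes has Property \ref{P2} over the set of all fixed digraphs.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{thm1}. For the other, note that \eqref{sp} is affine in $u$ and holds for all $u$, so $\partial V/\partial y=2y$. Thus $V=|y|^2+U(z)$ with $U(z):=V(z,0)\ge0$, and \eqref{K} holds for $K:=|y|^2$. Setting $y=0$ in \eqref{sp} gives $U'(z)q(z,0)<0$ for $|z|\ge\rho$. We claim that
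\[
Z_s:=\{(z,y):\ |y|\le s,\ U'(z)q(z,y)\ge0\}
\]
is bounded for each $s\ge0$.

If not, there are $(z^k,y^k)\in Z_s$ with $\rho\le|z^k|\to\infty$. Since $U'(z^k)\neq0$, the intermediate value theorem on the segment from $0$ to $y^k$ gives $\bar y^k$ with $|\bar y^k|\le s$ and $q(z^k,\bar y^k)=0$. Fix set points $y_1^*,\dots,y_{p+1}^*$ whose convex hull contains the closed ball of radius $s$ in its interior. Every vector of $\R^p$ is then a non-negative combination of the vectors $y_j^*-\bar y^k$. Choose $a_j^k\ge0$ such that
\[
\sum_ja_j^k\,(y_j^*-\bar y^k)=-g(z^k,\bar y^k).
\]
Take $\gamma=1$ and the digraph whose only edges go from the set-point nodes to the given system, with weights $a_j^k$. Then $(z^k,\bar y^k,y_1^*,\dots,y_{p+1}^*)$ is an equilibrium. Its norm tends to infinity with $k$, which contradicts \ref{P2} and proves the claim.

Let $\chi(s):=1+\sup\{|x|:x\in Z_{s+1}\}$. Every point $x=(z,y)$ in the closure of $\{|x|\ge\chi(|y|)\}$ satisfies $|x|\ge1+\sup\{|x'|:x'\in Z_{|y|}\}$, and so lies outside $Z_{|y|}$. The continuous function $-U'q$ is thus positive on this closed set. By compactness on bounded subsets, it is bounded below there by a continuous positive function of $|x|$. This is \eqref{U}.
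\end{proof}

\section*{Appendix}

The next lemma supplies the offsets in the Lyapunov function of Theorem \ref{thm1}. Maxima of Lyapunov functions are standard in small-gain theory \cite{DRW}, and polygonal invariant sets with widely separated scales are used for reaction networks in \cite{CNP}. What is needed here is a separation that does not deteriorate when the weights are very unequal.

\begin{lemma}\label{lemsep}
Let $N\ge0$ be an integer and let $\varphi:\R_{\ge0}\to\R_{\ge0}$ be non-decreasing, with $\varphi(s)\ge s$. There is $R>0$, depending only on $N$ and $\varphi$, with the following property. For every set $\mathcal I$ of $N$ elements and all weights $w_a>0$, $a\in\mathcal I$, there are functions $C:2^{\mathcal I}\to\R$ and $\mu:2^{\mathcal I}\to[0,R]$ such that $C(\emptyset)=0$ and
\begin{equation}\label{sep}
\varphi\big(\mu(S\cup\{a\})\big)\ \le\ \frac{C(S\cup\{a\})-C(S)}{w_a}\ \le\ \mu(S)\qquad\forall S\subset\mathcal I,\ \forall a\in\mathcal I\setminus S.
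\end{equation}
In particular, $C$ is non-decreasing and $\mu$ is non-increasing under inclusion.
\end{lemma}

\begin{proof}
The last sentence follows from \eqref{sep} and $\varphi(s)\ge s\ge0$. Adding a constant to $C$ does not affect \eqref{sep}, so the condition $C(\emptyset)=0$ can be imposed at the end. We use induction on $N$, for all $\varphi$ simultaneously. For $N=0$, take $C=\mu=0$ and $R=1$.

Let $N\ge1$, let $b\in\mathcal I$ have the largest weight, and put $\mathcal J:=\mathcal I\setminus\{b\}$. The induction hypothesis for $\mathcal J$ and $\varphi$ gives $(C_1,\mu_1,R_1)$. Set
\[
\kappa:=\varphi(R_1)+NR_1,\qquad\tilde\varphi(s):=\varphi(\kappa+Ns).
\]
The induction hypothesis for $\mathcal J$ and $\tilde\varphi$ gives $(C_2,\mu_2,R_2)$. Add constants so that $C_1(\mathcal J)=C_2(\mathcal J)=0$. One passes from $S\subset\mathcal J$ to $\mathcal J$ by adding fewer than $N$ elements, and each of them raises $C_l$ by an amount in $[0,w_b\mu_l(S)]$. Hence
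\begin{equation}\label{tele}
-Nw_b\,\mu_l(S)\le C_l(S)\le0,\qquad l\in\{1,2\}.
\end{equation}
For $S\subset\mathcal J$, define
\begin{align*}
C(S)&:=C_2(S), & \mu(S)&:=\kappa+N\mu_2(S),\\
C(S\cup\{b\})&:=w_b\kappa+C_1(S), & \mu(S\cup\{b\})&:=\mu_1(S).
\end{align*}
There are three kinds of increments to check.
\begin{itemize}[leftmargin=*]
\item If $a\in\mathcal J$ is added to a set that contains $b$, then \eqref{sep} is the property of $(C_1,\mu_1)$.
\item If $a\in\mathcal J$ is added to $S\subset\mathcal J$, the quotient in \eqref{sep} is at least $\tilde\varphi(\mu_2(S\cup\{a\}))=\varphi(\mu(S\cup\{a\}))$ and at most $\mu_2(S)\le\mu(S)$.
\item If $b$ is added to $S\subset\mathcal J$, the quotient equals $\kappa+(C_1(S)-C_2(S))/w_b$. By \eqref{tele}, it is at most $\kappa+N\mu_2(S)=\mu(S)$ and at least $\kappa-NR_1=\varphi(R_1)\ge\varphi(\mu(S\cup\{b\}))$.
\end{itemize}
Finally, $\mu\le R:=\kappa+NR_2$, and this number depends only on $N$ and $\varphi$.
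\end{proof}

\end{document}
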